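# Factors of Prescribed Size beyond Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a simple graph on $n$ vertices, an integer $k$ and a cost function of the degree at each vertex, we look for $k$ edges of minimum total cost. Apollonio and Sebő solved this problem for convex costs. We classify all classes of cost functions that contain the convex ones and are closed under positive integer multiples, addition of convex functions and reflections. There are four cases: polynomial, equivalent to Exact Matching (for costs written in unary), intermediate, and NP-hard. In the intermediate case we solve the problem with $2^{O(k\log k)}n^{O(\log k\log\log k)}$ operations, and show that under the Exponential Time Hypothesis the exponent of $n$ cannot be $o(\log k/\log\log k)$. This case contains the general factors with gaps of length at most one, which are tractable when the size is free. In particular, unless FPT = W[1], no polynomial algorithm decides whether a graph of maximum degree three has a subgraph with exactly $k$ edges and no vertex of degree one.

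## 1 Introduction

Let $G=(V,E)$ be a graph, let $k>0$ be an integer, and let a function $f_v$ be given for each $v\in V$. The *prescribed size problem* is

$$\min\Big\{\sum_{v\in V}f_v(d_F(v)) \;:\; F\subseteq E,\ |F|=k\Big\},$$

where $d_F(v)$ is the degree of $v$ in $F$. Apollonio and Sebő [3, 4] gave a polynomial algorithm for $f_v(x)=x^2$, the *minsquare* problem, and more generally for convex functions. They also examined which objective functions and degree constraints their method can handle. The main result of this work determines which ones can be handled by any method, under standard complexity assumptions and up to the derandomization of Exact Matching.

For degree constraints with no condition on the size, the answer is classical. Suppose that each degree has to belong to a given list. The problem is NP-complete when lists may skip two consecutive values (Lovász [17]), and polynomial when they do not (Cornuéjols [7]); see [26] for a recent account. For the latter lists even a factor of minimum or maximum weight can be found in polynomial time (Dudycz and Paluch [10], Kobayashi [15]).

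One obstacle to prescribing the size is *Exact Matching*: given a graph with some red edges, is there a perfect matching with a given number of them [23]? This problem has a randomized polynomial algorithm [19]. A deterministic one has been announced for bipartite graphs [9], and the general case is open, see [12]. One might expect that this is the only obstacle, so that Cornuéjols' theorem extends to a prescribed size at the price of randomization. We will see that it does not.

Let us fix the terminology. Graphs are simple unless stated otherwise, $n:=|V|$, and $\mathbb N=\{0,1,\dots\}$. Subgraphs are identified with their edge sets. A *cost function* is a map $f:\mathbb N\to\mathbb Z\cup\{\infty\}$ whose *domain* $\{x:f(x)<\infty\}$ is finite. It is given by its table of values. A *list* $B\subseteq\mathbb N$ is identified with the function that is $0$ on $B$ and $\infty$ elsewhere. A *parity interval* is a set $\{a,a+2,\dots,b\}$. We call $f$

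- *convex* if $f(a+1)+f(b-1)\le f(a)+f(b)$ whenever $b\ge a+1$;
- *2-convex* if $f(a+2)+f(b-2)\le f(a)+f(b)$ whenever $b\ge a+2$.

Convex functions are 2-convex. For $a<b$ in the domain of $f$, the *chord* over $[a,b]$ is the affine function that agrees with $f$ at $a$ and $b$. If $b-a\ge2$ and $f$ is strictly above this chord at every integer between $a$ and $b$, then $[a,b]$ is a *bump* of *width* $b-a$. A bump is *wide* if its width is at least 3.

The *reflections* of $f$ are the functions equal to $f(b-x)$ for $0\le x\le b$ and to $\infty$ for $x>b$, where $b\in\mathbb N$. A class of cost functions is *closed* if it contains the convex functions and, together with any $f$, contains its reflections and all $\lambda f+g$ with $\lambda$ a positive integer and $g$ convex. For a closed class the prescribed size problem behaves as follows (Theorem 5).

- If all members are convex, it is polynomial [3].
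- Otherwise, if all members are 2-convex, it is equivalent to Exact Matching for costs written in unary.
- Otherwise, if no member has a wide bump, it is not polynomial unless FPT = W[1]. Assuming the Exponential Time Hypothesis (ETH), and allowing any function of $k$ as a factor, the exponent of $n$ can be made $O(\log k\log\log k)$ but not $o(\log k/\log\log k)$.
- If some member has a wide bump, it is NP-hard, and under ETH the exponent cannot be $o(k/\log k)$.

The third case is the main contribution. Its simplest example asks for a subgraph with exactly $k$ edges and no *leaf*, that is, no vertex of degree one. The two bounds have a common reason. The single equation $|F|=k$ can force about $\log k$ vertices to have degree three, and thereby encode about $\log k$ hard choices. It cannot force a much richer structure. Indeed, if $F$ has many disjoint circuits outside a small precomputed set, then paths cut out of some of them can be traded for new paths and circuits of the same total length.

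The closest earlier results are the following. Murota [20] extended the theorem of [3] to M-convex functions on constant-parity jump systems. Deza and Onn [8] studied arbitrary degree costs with free size. Shao and Živný [27] showed that, among the lists of Cornuéjols' theorem, only intervals and parity intervals can be simulated by matching gadgets. That is a limitation of a method; once the size is prescribed, we show that the same border separates levels of complexity. The parameterized problem of *counting* $k$-edge factors is classified in [1]. It is hard already for matchings, so its border lies elsewhere.

Section 2.1 collects the key facts. Section 2.2 treats 2-convex costs, Section 2.3 the lower bounds and Section 2.4 the algorithm, and Section 2.5 assembles the classification. Section 3 specializes it to general factors and to the classical degree constraints, and states what remains open.

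## 2 Main Results

### 2.1 The Key Facts

The first three facts concern cost functions.

**(1)** *Let $a<b$ be in the domain of $f$, and let $L$ be the set of integers of $[a,b]$ at which $f$ is on or below its chord over $[a,b]$. If $a'<b'$ are successive elements of $L$ and $b'-a'\ge2$, then $[a',b']$ is a bump.*

Indeed, between $a'$ and $b'$ the function is strictly above the chord over $[a,b]$, which is on or above the chord over $[a',b']$ there. □

Thus every nonconvex function has a bump. Moreover, if $f$ has no wide bump, then $L$ contains at least one of any two consecutive integers of $[a,b]$.

**(2)** *A cost function is 2-convex if and only if it has no wide bump and*

$$f(a+1)+f(a+2)\le f(a)+f(a+3)\qquad\text{for all }a\in\mathbb N. \tag{$*$}$$

*In this case its domain, if nonempty, is an interval or a parity interval.*

Indeed, $(*)$ is the case $b=a+3$ of the definition. A wide bump $[a,b]$ violates the definition, since $a+2$ and $b-2$ both lie in its interior.

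Conversely, suppose that $f$ has no wide bump and satisfies $(*)$. Successive elements of the domain differ by 1 or 2. By $(*)$, a difference 1 is never next to a difference 2, so the domain is an interval or a parity interval. On an interval, $(*)$ says that $f(x+2)-f(x)$ is nondecreasing. On a parity interval the same holds, since otherwise there is a bump of width 4. Hence $f(a+2)-f(a)\le f(b)-f(b-2)$ for all $a,b$ in the domain with $b\ge a+2$. □

**(3)** *Let $\mathcal C$ be a closed class.*

(i) *If a member of $\mathcal C$ has a bump of width $D$, then $\mathcal C$ contains a function $h$ with $h(0)=h(D)=0$ and $h>0$ elsewhere.*

(ii) *If a member of $\mathcal C$ has no wide bump and is not 2-convex, then $\mathcal C$ contains a function $g$ with*
$$g(0)=g(2)=0\le g(3)<g(1)\le\infty,\qquad g(x)=\infty\ \text{ for }x\ge4 .$$

Indeed, reflections move the part of $f$ over any interval $[a,b]$ to $[0,b-a]$, in either direction, and discard the rest. For (i), move the bump to $[0,D]$, multiply by $D$ and subtract the chord.

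For (ii), by (2) the inequality $(*)$ fails for some $a$. By (1), $f$ is on or below its chord over $[a,a+3]$ at $a+1$ or at $a+2$. Move $[a,a+3]$ to $[0,3]$ so that such a point goes to 2. Then double the function and subtract its chord over $[0,2]$, extended to $[0,3]$. The choice of the direction gives $g(3)\ge0$, and the failure of $(*)$ gives $g(3)<g(1)$. □

The next fact writes several counts into one number. This is a standard device; see for instance [5].

**(4)** *Let $\ell_i:=r4^r+4^{i-1}$ for $i=1,\dots,r$. If $\nu_1,\dots,\nu_r\in\mathbb N$ and $\sum\nu_i\ell_i=3\sum\ell_i$, then $\nu_1=\dots=\nu_r=3$.*

Indeed, put $C:=r4^r$, so that the right hand side is $3rC+4^r-1$. If $\sum\nu_i>3r$, the left hand side is at least $3rC+C$, which is too large. If $\sum\nu_i<3r$, it is at most $(3r-1)(C+4^{r-1})<3rC$. Hence $\sum\nu_i=3r$ and $\sum\nu_i4^{i-1}=4^r-1$. Carrying in base 4 turns the $\nu_i$ into the digits of $4^r-1$, whose sum is also $3r$. Each carry decreases the sum, so no carry takes place. □

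The last fact provides the circuits for our exchanges. Take four disjoint copies of $K_4$. In the $j$-th copy subdivide two adjacent edges by vertices $x_j$ and $y_j$, and add the edges $y_jx_{j+1}$, with indices modulo 4. The resulting graph $\Gamma$ is planar and cubic.

**(5)** *For any two vertex sets $S$ and $T$, every subdivision of $\Gamma$ has a circuit that meets neither $S$ nor $T$ in exactly one vertex.*

Indeed, call the four subdivided copies of $K_4$ *cells*. A cell is 2-connected, and it still contains a circuit after the deletion of any one vertex.

Suppose that some cell avoids $S$. If it has two vertices of $T$, take a circuit of the cell through both. Otherwise take a circuit of the cell that avoids $T$. The case of a cell avoiding $T$ is symmetric.

In the remaining case choose a vertex $z_j$ in the $j$-th cell, with $z_1,z_2\in S$ and $z_3,z_4\in T$. By 2-connectivity the $j$-th cell contains an $x_j$–$y_j$ path through $z_j$. These paths and the four connections between the cells form the required circuit. □

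### 2.2 2-Convex Costs and Exact Matching

**Theorem 1.** *For 2-convex costs written in unary, the prescribed size problem reduces to polynomially many instances of Exact Matching, even if loops and parallel edges are allowed. Conversely, Exact Matching reduces in polynomial time to the prescribed size problem for every closed class of 2-convex functions that has a nonconvex member.*

*Proof.* We extend Tutte's gadget [28]. Fix $v$ and let $f$ be the restriction of $f_v$ to $\{0,\dots,d_G(v)\}$. We may suppose that its domain is nonempty, with least element $a$ and greatest element $b$. Create *slots* $1,\dots,b$ for $v$. The slots $1,\dots,a$ are *compulsory* and have price 0. For the other slots there are two cases, by (2).

- *The domain is an interval.* Slot $i>a$ has price $\delta_i:=f(i)-f(i-1)$. By $(*)$ we have $\delta_i\le\delta_{i+2}$. For $a<i<b$, call $(i,i+1)$ a *couple* if $\delta_i>\delta_{i+1}$. The couples are disjoint, because $\delta_i\le\delta_{i+2}$. The first slot of each couple is compulsory, and the remaining slots $i>a$ are *optional*. A set of slots is *admissible* if it contains $1,\dots,a$ and never contains the second slot of a couple without the first.
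- *The domain is a parity interval with $a<b$.* The couples are $(a+1,a+2),\dots,(b-1,b)$, and all slots are compulsory. The slots of a couple $(i,i+1)$ have prices $f(i+1)-f(i-1)$ and $0$. A set is admissible if it is the union of $\{1,\dots,a\}$ and some couples.

**(6)** *The least price of an admissible set of $x$ slots is $f(x)-f(a)$. There is no such set if $f(x)=\infty$.*

For a parity interval this holds because the prices of the couples are nondecreasing. For an interval and $a\le x\le b$, the set $\{1,\dots,x\}$ is admissible and has price $f(x)-f(a)$. Take any admissible set of $x$ slots, and split its slots greater than $a$ into maximal runs of consecutive integers. It suffices to show that translating a run to the left, within $\{a+1,\dots,b\}$, does not increase its price. The runs can then be packed into $\{a+1,\dots,x\}$.

Translating any run by 2 does not increase any of its terms. So it remains to consider an initial translation by 1 of a maximal run $j,\dots,j'$ with $j>a+1$. This changes the price by $\delta_{j-1}-\delta_{j'}$. By admissibility $(j-1,j)$ is not a couple, so $\delta_{j-1}\le\delta_j$. One of $j-1$ and $j$ has the parity of $j'$, whence $\delta_{j-1}\le\delta_{j'}$. This proves (6).

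Now build a graph $G'$ on all the slots and on one further compulsory vertex for each end of each edge of $G$. Join the two ends of each edge by an *idle* edge. Join each edge-end at $v$ to each slot of $v$, by an edge that carries the price of the slot. Join the two slots of each couple. If the number of vertices is odd, add an optional vertex. Finally join all optional vertices to each other. Edges for which no price was specified have price 0.

Take a perfect matching of $G'$, and let $F$ be the set of edges of $G$ whose idle edge is not used. The slots of $v$ that are matched to edge-ends form an admissible set of size $d_F(v)$.

Conversely, take any $F$ and admissible sets of sizes $d_F(v)$. Match the ends of the edges of $F$ to these slots, and use the idle edges of $E\setminus F$. Match each remaining compulsory slot within its couple. The vertices left over are optional and even in number, so they can be matched to each other.

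By (6), we thus have to find a cheapest perfect matching with exactly $|E|-k$ idle edges. Let $P$ be the sum of the absolute values of the edge prices. Give the idle edges weight $2P+1$, and give the other edges their price as weight. For each integer $p\in[-P,P]$, ask for a perfect matching of weight exactly $(2P+1)(|E|-k)+p$. These are precisely the perfect matchings with $|E|-k$ idle edges and price $p$.

To obtain instances of Exact Matching, make all weights positive by adding a constant, and adjust the target. Then replace each edge of weight $w$ by a path of $2w-1$ edges whose first, third, … edges are red. A matching itself is found by successive edge deletions.

For the converse, a nonconvex 2-convex function has a bump of width 2, by (1) and (2). Let $h$ be given by (3)(i). In an instance of Exact Matching with $n$ vertices, $n$ even, give every vertex the list $\{1\}$, and subdivide each red edge by a vertex of cost $h$. Perfect matchings with $q$ red edges correspond to subgraphs of cost 0 with $n/2+q$ edges. □

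### 2.3 Subgraphs without Leaves

A *ternary system* consists of $r$ *relations* $R_1,\dots,R_r$, each an explicit set of triples of labels, together with a partition of their $3r$ coordinates, called *ports*, into pairs. The two ports of a pair belong to different relations. A *solution* selects a triple from each relation so that paired ports receive equal labels.

**(7)** *A constraint satisfaction problem with $c$ constraints, each given by a set of allowed pairs of values for two distinct variables, can be transformed in polynomial time into an equivalent ternary system with $4c$ relations.*

Indeed, first duplicate every constraint. For each constraint and each of its two variables, make a relation consisting of the triples $(\alpha,\alpha,\tau)$, where $\tau$ is an allowed pair and $\alpha$ is its entry for this variable. Pair the third ports of the two relations of each constraint. Arrange the relations of each variable cyclically, and pair the second port of each with the first port of the next. □

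ETH states that 3-SAT cannot be solved in time $O(2^{\varepsilon N})$ for some $\varepsilon>0$, where $N$ is the number of variables [13]. The following lemma is in the spirit of Marx's lower bound for sparse constraint problems [18]. We include a proof because we also need $r$ to grow with the input. From now on $\varphi$ denotes an arbitrary function.

**Lemma 2.** *Let $\Pi$ be a graph problem with a parameter $k$. Suppose that every ternary system with $r$ relations can be transformed into an equivalent instance of $\Pi$, in time polynomial in $2^r$ and in the size of the system.*

(i) *$\Pi$ has no polynomial algorithm unless FPT = W[1]. Under ETH it has no algorithm with running time $n^{o(\log n/\log\log n)}$.*

(ii) *If $k$ depends only on $r$ and $\log k=\Theta(r)$, then $\Pi$ is W[1]-hard, and under ETH it has no algorithm with running time $\varphi(k)\,n^{o(\log k/\log\log k)}$.*

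(iii) *If $k$ depends only on $r$ and $k=\Theta(r)$, then under ETH $\Pi$ has no algorithm with running time $\varphi(k)\,n^{o(k/\log k)}$.*

*Proof.* The existence of a clique of size $s$ is expressed by $\binom s2$ binary constraints. Together with (7), this gives the statements about W[1].

By the sparsification lemma [14] and the usual replacement of a variable by a cycle of copies, ETH implies the following. For some $\varepsilon>0$, no algorithm decides in time $O(2^{\varepsilon N})$ the formulas with at most $N$ variables and $N$ clauses in which each clause has at most three literals and each variable at most three occurrences. Take such a formula and a power of two $m$, with $2\le m\le N$.

Split the variables into $m$ groups and the clauses into $m$ groups, all of size at most $\lceil N/m\rceil$. The occurrences are the edges of a bipartite multigraph on these groups, of maximum degree at most $q:=3\lceil N/m\rceil$. By Kőnig's theorem they split into $q$ matchings.

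The Beneš network has $m$ inputs, $m$ outputs and $\Theta(m\log m)$ edges. Every matching between its inputs and outputs can be realized by vertex-disjoint paths, which are found in polynomial time [16]. Identify the groups of variables with the inputs and the groups of clauses with the outputs, and route the $q$ matchings. Each occurrence gets a path, and each vertex of the network lies on at most $q$ paths.

Make a constraint problem whose variables are the vertices of the network. A value of a vertex is an assignment of truth values to the occurrences routed through it. At an input, allow only assignments that are constant on the occurrences of each variable of its group. At an output, allow only assignments that satisfy the clauses of its group. For each edge, require agreement on the occurrences routed along it. This problem is solvable exactly when the formula is satisfiable.

By (7) we obtain a ternary system with $r=\Theta(m\log m)$ relations, where $r$ depends only on $m$, and each relation has at most $4^q$ triples. So the instance of $\Pi$ is built in time $2^{O(m\log m+N/m)}N^{O(1)}$, and this also bounds $n$.

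For (i), take $m=\Theta(\sqrt{N/\log N})$. Then $\log n=O(\sqrt{N\log N})$, and $n^{o(\log n/\log\log n)}=2^{o(N)}$.

In (ii) and (iii), the exponent of $n$ would be $o(m)$ as $m\to\infty$. For fixed $m$ the factor $\varphi(k)$ is a constant. So a large enough fixed $m$ would decide the formula in time $O(2^{\varepsilon N})$. □

We now encode a ternary system in the size of a subgraph. The idea of looking for a few vertices of degree three that fit together was suggested by the parameterized hardness of packing problems in delta-matroids [11]. The point here is that degree two cannot be forbidden by a list, and has to be excluded by the size alone.

For each triple of each relation create a vertex, called a *knot*. The knots of $R_i$ form the $i$-th *group*. For each pair $p$ of ports and each label $\alpha$ create a *junction* $z_{p,\alpha}$. Each knot of the $i$-th group has three *legs*, one for each port of $R_i$. If the port belongs to the pair $p$ and the triple gives it the label $\alpha$, then the leg is a new path of $\ell_i$ edges from the knot to $z_{p,\alpha}$, with $\ell_i$ as in (4). This defines $G$. Put $k:=3\sum\ell_i$, so that $\log k=\Theta(r)$.

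We also need a version $(G^*,k^*)$ of maximum degree three. Let $\eta\ge1$ be the least integer with $2^\eta\ge\max|R_i|$. Replace each junction $z_{p,\alpha}$ by two complete binary trees of depth $\eta$, one for each port of $p$, with an edge between their roots. The legs that arrived through a port now end at distinct bottom vertices of the tree of that port. Put $e:=\frac{3r}2(2\eta+1)$, and let $M$ be the least integer exceeding both $e$ and the total number of edges in all junctions. Multiply the length of every leg by $M$, and put $k^*:=Mk+e$.

Both versions are built in time polynomial in $2^r$ and in the size of the system.

**(8)** *The following hold for $(G,k)$, and likewise for $(G^*,k^*)$.*

(i) *If $F$ has $k$ edges and all its leaves are knots, then the degrees in each group sum to 3.*

(ii) *If some subgraph with $k$ edges has no leaf, then the system has a solution.*

(iii) *If the system has a solution, then there is a subgraph with $k$ edges in which one knot of each group has degree 3, the other knots have degree 0, and all other vertices have degree 0 or 2.*

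Indeed, in (i) every leg is either contained in $F$ or edge-disjoint from it. Let $\nu_i$ be the number of legs of the $i$-th group in $F$. Then $\sum\nu_i\ell_i=k$. In the case of $G^*$ this follows by dividing $|F|=k^*$ by $M$ and rounding down. Now apply (4).

In (ii) no knot has degree 1. By (i), each group therefore has one knot of degree 3, and its other knots have degree 0. This selects a triple from each relation. For each pair $p$, exactly two legs of $F$ arrive at the junctions of $p$. A junction reached by exactly one leg would contain a leaf of $F$. So both legs arrive at the same junction, that is, the two labels agree.

For (iii), take the legs of the selected knots. In $G^*$, also connect the two legs of each pair by the path of $2\eta+1$ edges in their junction. □

Lemma 2 and (8) give the following.

**Theorem 3.** *Deciding whether a graph has a subgraph with exactly $k$ edges and no leaf is W[1]-hard with parameter $k$. Under ETH it cannot be done in time $\varphi(k)\,n^{o(\log k/\log\log k)}$. Even for graphs of maximum degree three, it cannot be done in polynomial time unless FPT = W[1], nor in time $n^{o(\log n/\log\log n)}$ unless ETH fails.* □

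### 2.4 Solving the Problem without Wide Bumps

We use three known results.

- *Packing and covering.* For each planar graph $\Gamma$, every graph has either $t$ vertex-disjoint subgraphs with a $\Gamma$-minor, or a set of $O(t\log(t+1))$ vertices whose deletion leaves no $\Gamma$-minor [6]. Graphs with no $\Gamma$-minor have bounded treewidth [24]. Our $\Gamma$ is cubic, so a graph with a $\Gamma$-minor contains a subdivision of $\Gamma$. Hence a graph without $t$ disjoint subdivisions of $\Gamma$ has treewidth $O(t\log(t+1))$.
- *Sunflowers.* A family of subsets of $\{1,\dots,t\}$ in which no three distinct members have the same pairwise intersections has $O(1.9^t)$ members (Naslund and Sawin [22]).
- *Colour coding.* One can construct, in time $2^{O(p)}n^{O(1)}$, a family of $2^{O(p)}\log n$ colourings of an $n$-set with $p$ colours such that every $p$-subset gets distinct colours in one of them [2, 25].

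The last result is used in the following standard way [2].

**(9)** *Let $H$ be a graph with at most $2k$ vertices and treewidth at most $\tau$. Let a cost in $\mathbb Z\cup\{\infty\}$ be given for mapping each vertex of $H$ to each vertex of a graph with at most $n$ vertices. Then a cheapest injective edge-preserving map can be found with $2^{O(k\log k)}n^{\tau+O(1)}$ operations.*

Indeed, find a tree decomposition of $H$ by trying all elimination orders. Try every colouring of the family with $p=|V(H)|$, and every bijection between $V(H)$ and the colours. Maps that respect the colours are automatically injective, and a cheapest one is found by dynamic programming on the decomposition. □

**Theorem 4.** *If no $f_v$ has a wide bump, then the prescribed size problem can be solved deterministically with $2^{O(k\log k)}n^{O(\log k\log\log k)}$ arithmetic operations. The costs may be written in binary.*

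*Proof.* Let $X_0:=\{v:f_v(0)=\infty\}$. If $|X_0|>2k$, there is no solution of finite cost. By subtracting constants we may suppose that $f_v(0)=0$ for $v\notin X_0$.

A *piece* is a path with at least one edge, or a circuit, $Q\subseteq G-X_0$, whose cost $f(Q):=\sum_{v\in V(Q)}f_v(d_Q(v))$ is finite. For each $\ell=1,\dots,k$ separately, choose pieces with $\ell$ edges one after the other. Each time take a cheapest one that is vertex-disjoint from those already chosen for this $\ell$. Stop after $2k+1$ pieces, or when none is left. This can be done by (9) with $\tau=2$.

Let $X$ consist of $X_0$ and the vertices of all the chosen pieces. Then $|X|=O(k^3)$.

**(10)** *If $Q$ is a piece in $G-X$ with at most $k$ edges and $U$ is a set of at most $2k$ vertices, then some piece $Q'$ avoiding $U$ satisfies $|Q'|=|Q|$ and $f(Q')\le f(Q)$.*

Indeed, $Q$ was a candidate at every step for $\ell=|Q|$. So $2k+1$ disjoint pieces were chosen, none more expensive than $Q$, and one of them avoids $U$.

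The heart of the proof is the next statement.

**(11)** *If the optimum is finite, then it is attained by some $F$ such that $F-X$ has treewidth $O(\log k\log\log k)$.*

Let $\mu(F)$ be the number of edges in those components of $F$ that have a vertex of degree at least 3. Among the optimal solutions choose $F$ with $\mu(F)$ minimum. Choose $t=O(\log k)$ so that $2^t/(k+1)^3$ exceeds the sunflower bound. It suffices to show that $F-X$ does not contain $t$ disjoint subdivisions of $\Gamma$. Suppose that it does.

*Cutting the circuits in two ways.* Let $v$ be a vertex of one of the subdivisions, and put $D_v:=d_F(v)\ge2$. Define

$$\rho_v:=f_v(D_v)/D_v,\qquad L_v:=\{x\in\{0,\dots,D_v\}: f_v(x)\le\rho_vx\}.$$

For a set $A$ of edges of the subdivisions put $\sigma(A):=\sum_{uv\in A}(\rho_u+\rho_v)=\sum_v\rho_vd_A(v)$. Let

$$S:=\{v:2\notin L_v\},\qquad T:=\{v:D_v-2\notin L_v\}.$$

By (1), we have $1\in L_v$ for $v\in S$, and $D_v-1\in L_v$ for $v\in T$. By (5), the subdivisions contain vertex-disjoint circuits $C_1,\dots,C_t$, none of which meets $S$ or $T$ in exactly one vertex.

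First cut $C_i$ at its vertices in $S$. This gives paths with distinct ends, or $C_i$ itself if it avoids $S$. Each part $Q$ satisfies $d_Q(v)\in L_v$ at all its vertices. Hence $C_i$ is partitioned into pieces $Q\subseteq G-X$ with

$$f(Q)\le\sigma(Q). \tag{a}$$

Next cut $C_i$ at its vertices in $T$. Colour the parts with the three colours $j\in\mathbb Z_3$ so that parts with a common vertex get different colours. Let $C_i^j$ be the union, possibly empty, of the parts of colour $j$. Deleting $C_i^j$ from $F$ lowers the degree of each of its vertices $v$ by 1 if $v\in T$, and by 2 otherwise. The new degree lies in $L_v$, while $f_v(D_v)=\rho_vD_v$. Therefore

$$\text{deleting }C_i^j\text{ changes the cost by at most }-\sigma(C_i^j). \tag{b}$$

*Balancing the sizes.* The sums $\sum_{i\in I}(|C_i^0|,|C_i^1|,|C_i^2|)$, for $I\subseteq\{1,\dots,t\}$, take at most $(k+1)^3$ values. By the choice of $t$, three distinct sets with the same sum have the same pairwise intersections. Remove their common part. We obtain pairwise disjoint sets $I_0,I_1,I_2$ with the same sum $(s_0,s_1,s_2)$. They are not all empty, so $s:=s_0+s_1+s_2>0$. For $j\in\mathbb Z_3$ put

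$$A_j:=\bigcup_{i\in I_j}C_i,\qquad B_j:=\bigcup_{j'\in\mathbb Z_3}\ \bigcup_{i\in I_{j'}}C_i^{\,j+j'} .$$

Each of these six sets has exactly $s$ edges. Moreover $A_0,A_1,A_2$ and $B_0,B_1,B_2$ partition the same edge set. By averaging, there are $A\in\{A_0,A_1,A_2\}$ and $B\in\{B_0,B_1,B_2\}$ with $\sigma(A)\le\sigma(B)$.

*The exchange.* Delete $B$ from $F$. The set $B$ contains at most one colour class of each circuit, and the circuits are vertex-disjoint. So by (b) the cost changes by at most $-\sigma(B)$.

Now go through the pieces $Q$ into which the circuits of $A$ were cut. For each of them add a piece $Q'$ given by (10), where $U$ is the set of vertices covered by the current subgraph. This subgraph never has more than $k$ edges, so $|U|\le2k$. Each $Q'$ forms a new component and adds $f(Q')\le f(Q)$ to the cost. By (a), the additions cost at most $\sigma(A)$ in total.

The resulting subgraph has $k-s+s=k$ edges and is no more expensive than $F$, so it is optimal. The deleted edges lay on subdivisions of $\Gamma$ and were thus counted by $\mu$. The new components are paths and circuits, which are not counted. So $\mu$ has decreased. This contradiction proves (11).

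The algorithm now enumerates all graphs $H$ with $k$ edges and no isolated vertex, all sets $Y\subseteq V(H)$, and all injective maps $\psi:Y\to X$, subject to the following conditions:

- $X_0\subseteq\psi(Y)$;
- $\psi$ maps the edges induced by $Y$ to edges of $G$;
- the treewidth of $H-Y$ is within the bound of (11).

There are $2^{O(k\log k)}$ choices, because $|X|=O(k^3)$. For each of them use (9) to map $H-Y$ into $G-X$. Mapping $w$ to $v$ costs $f_v(d_H(w))$ if $v$ is adjacent to $\psi(y)$ for every neighbour $y\in Y$ of $w$, and costs $\infty$ otherwise. Add $\sum_{y\in Y}f_{\psi(y)}(d_H(y))$ to the result.

Every finite value obtained in this way is the cost of a subgraph with $k$ edges. By (11), the least one is the optimum. □

### 2.5 The Classification

**Theorem 5.** *Let $\mathcal C$ be a closed class, and consider the prescribed size problem with costs in $\mathcal C$. Exactly one of the following holds.*

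(i) *All members of $\mathcal C$ are convex. The problem is solvable in polynomial time.*

(ii) *All members are 2-convex, but not all are convex. For unary costs the problem is equivalent to Exact Matching under polynomial Turing reductions, and so has a randomized polynomial algorithm.*

(iii) *No member has a wide bump, but not all are 2-convex. The problem is solvable with $2^{O(k\log k)}n^{O(\log k\log\log k)}$ operations, and it is W[1]-hard with parameter $k$. Under ETH it is solvable neither in time $\varphi(k)\,n^{o(\log k/\log\log k)}$ nor in time $n^{o(\log n/\log\log n)}$.*

(iv) *Some member has a wide bump. The problem is NP-hard, and under ETH it is not solvable in time $\varphi(k)\,n^{o(k/\log k)}$.*

*All the lower bounds hold for unary costs.*

*Proof.* By (2) the four cases are disjoint and exhaustive. Case (i) is the theorem of Apollonio and Sebő [3, 4]. Case (ii) follows from Theorem 1 and [19].

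In case (iii) the algorithm is Theorem 4. For the lower bounds take $g$ from (3)(ii), and take the pair $(G,k)$ built in Section 2.3 from a system with $r$ relations. Give the knots the cost $g$ and all other vertices the cost $rg$. If the system has a solution, then (8)(iii) gives a subgraph of cost $rg(3)$.

Conversely, let $F$ have $k$ edges and cost at most $rg(3)$. All costs are nonnegative and $rg(1)>rg(3)$, so all leaves of $F$ are knots. By (8)(i), the degrees in each group sum to 3. Such a group costs $g(3)$ if it has no leaf, and more than $g(3)$ otherwise. Hence $F$ has no leaf, and (8)(ii) gives a solution. Now apply Lemma 2.

In case (iv) we argue as is usual for lists with long gaps. Take $h$ from (3)(i), with $D\ge3$. Given a ternary system, create a *root* with list $\{1\}$ for each relation, and the junctions $z_{p,\alpha}$ as before. For each triple create two adjacent vertices $u,u'$. Join $u$ to the root of the relation and to the junction determined by the first entry of the triple. Join $u'$ to the junctions determined by the other two entries. Attach $D-3$ pendant edges to each of $u$ and $u'$, and $D-2$ pendant edges to each junction. The pendant vertices get the list $\{0,1\}$. The junctions and the vertices $u,u'$ get the cost $h$. Put $k:=r(2D-1)+\frac{3r}2(D-2)$.

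A subgraph of cost 0 contains all or none of the $2D-1$ edges at a pair $u,u'$. Because of the roots, it selects exactly one triple from each relation. A junction joined to exactly one selected triple would have degree between 1 and $D-1$, and so positive cost. The selected triples therefore form a solution.

Conversely, the edges of the triples of a solution, together with the pendant edges at the junctions they reach, form a subgraph of cost 0 with $k$ edges. This transformation takes polynomial time. So NP-hardness follows from (7), applied to the clique problem, and the last bound follows from Lemma 2(iii). □

All four cases occur. The convex functions, the 2-convex functions, the functions without wide bumps and all cost functions form closed classes. For the third of these, note that a bump of $\lambda f+g$ with $g$ convex is also a bump of $f$.

## 3 Special Cases and Extensions

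### 3.1 General Factors

A *gap* of a list is a maximal set of consecutive missing integers between its least and its greatest element. A list has a wide bump exactly when it has a gap of length at least two. It is convex exactly when it is an interval, and 2-convex exactly when it is an interval or a parity interval. When (3) is applied to a list, the functions $g$ and $h$ are again lists, obtained by reflections. So our reductions use nothing but lists, and we obtain the following.

**Corollary 6.** *Let $\mathcal B$ be a family of finite lists that contains the intervals and is closed under reflections. Consider the problem of deciding whether there is a subgraph with exactly $k$ edges whose degrees belong to given lists from $\mathcal B$. The conclusions of Theorem 5 hold for it, according to the first of the following conditions that applies:*

(i) *all lists are intervals;*

(ii) *all lists are intervals or parity intervals;*

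(iii) *all gaps have length one;*

(iv) *some gap has length at least two.* □

In case (iii) the least and the greatest size of a factor can be computed in polynomial time [10, 15]. The difficulty lies entirely in the sizes between them.

The corollary also complements the theorem of Shao and Živný [27] on gadgets. In case (iii) there is no polynomial reduction of any kind to Exact Matching, unless every problem in W[1] has a randomized fixed-parameter algorithm.

### 3.2 One Objective Function under Classical Constraints

By *classical constraints* we mean lower and upper bounds on the degrees, with a prescribed parity at some vertices. Theorem 4 of [3] states that the minsquare problem remains polynomial under these constraints.

The exchange argument indicated there does not cover parity. Take the disjoint union of a circuit of length $3p$ and of $p\ge2$ triangles that share one vertex. Require all degrees to be even, and put $k=3p$. The triangles form a solution that is not optimal, and the only other solution is the circuit. So there is no improving vector of bounded length. The next result, applied to $f(x)=x^2$, shows that the statement of that theorem is true if and only if Exact Matching is in P.

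**Corollary 7.** *Let $f:\mathbb N\to\mathbb Z$ be a fixed function such that $f(x)$ is bounded in absolute value by a polynomial in $x$ and is computable in time polynomial in $x$. Consider minimizing $\sum_v f(d_F(v))$ over the subgraphs with $k$ edges that satisfy given classical constraints. If $f$ satisfies $(*)$, this problem is equivalent to Exact Matching under polynomial Turing reductions. Otherwise it has no polynomial algorithm unless FPT = W[1].*

*Proof.* If $(*)$ holds, then $f(x+2)-f(x)$ is nondecreasing. So the restrictions of $f$ to intervals and to parity intervals are 2-convex, and Theorem 1 applies. The converse reduction of Theorem 1 works with the lists $\{1\}$ and $\{0,2\}$ alone.

Now let $(*)$ fail at $a$. On $\{0,1,2,3\}$ consider the two functions

$$g(x)=f(a+x)-f(a)\qquad\text{and}\qquad g(x)=f(a+3-x)-f(a+3).$$

Both satisfy $g(0)=0$ and $g(3)<g(1)+g(2)$. At least one of them also satisfies $g(3)<3g(1)$, since the two opposite inequalities add up to $(*)$ at $a$. Fix such a $g$.

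In $(G^*,k^*)$ allow the degrees $0,\dots,3$ at the knots and the degrees $0,2$ elsewhere. By (8)(i), every feasible $F$ satisfies

$$\sum_v g(d_F(v))\ \ge\ r\,g(3)+\big(k^*-\tfrac{3r}2\big)\,g(2),$$

with equality exactly when $F$ has no leaf. By (8), the bound is attained if and only if the system has a solution.

It remains to express $g$ through $f$. We can force a pendant edge by giving its new end the list $\{1\}$. For the first choice of $g$, attach $a$ forced pendant edges to every vertex of $G^*$. For the second, attach $a+3-d_{G^*}(v)$ such edges to each vertex $v$, and replace $F$ by $E(G^*)\setminus F$. The degree of $v$ becomes $a+d_F(v)$ or $a+3-d_F(v)$, respectively. The constraints remain classical, the new size is determined by $k^*$, and the objective changes by a known constant. Now apply Lemma 2(i). □

For instance, $f(x)=x^2+c\,(x\bmod2)$ satisfies $(*)$ for every integer $c$, although it is not convex when $|c|\ge2$. The function that counts the leaves does not satisfy $(*)$.

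### 3.3 Jump Systems and Open Questions

The border between cases (ii) and (iii) has a meaning in discrete convex analysis. In one variable, Murota's *jump $M^\natural$-convexity* [21] requires the following for all $a<b$ in the domain: the inequality $f(a+s)+f(b-s)\le f(a)+f(b)$ holds for some $s\in\{1,2\}$ with $s\le b-a$. Every 2-convex function has this property. Conversely, the property implies $(*)$ and excludes wide bumps. By (2) the two notions coincide. So this exchange axiom, which grew out of the minsquare problem, describes exactly the closed classes that fall under cases (i) and (ii).

Three questions are left open. First, the bounds on the exponent in case (iii) differ by a factor of $(\log\log k)^2$. Second, the reduction of Theorem 1 is polynomial only for unary costs. Third, because of the factor $2^{O(k\log k)}$, Theorem 4 is not quasi-polynomial when $k$ is large. We do not know whether case (iii) is NP-hard, or whether it can be solved in time $n^{(\log n)^{O(1)}}$ for all $k$. This is open already for subgraphs without leaves.
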